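# Rigidity and inefficiency of estimation by a model-independent criterion

Claude

*Autonomous unpublished manuscript*

**Abstract** Smoothed likelihoods, products of spacings and minimum distance methods all maximize one function of the density and the data over whichever model is assumed. We study all such criteria that are Borel measurable and upper semicontinuous on an open set of smooth positive densities on $[0,1]$. Suppose that the maximizers are regular and asymptotically linear in every compact identifiable one-parameter model that is differentiable in quadratic mean at each point, with positive information. We prove that, at every density outside a meager set, the criterion then has the same influence functions in linear families as a minimum kernel distance method with a square integrable kernel. Its efficiency therefore comes arbitrarily close to zero. In particular, no such criterion is efficient in all these models, although Bayes estimators are. This remains true for models consisting of star-shaped distributions.

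**Keywords** Asymptotic efficiency · Differentiability in quadratic mean · Maximum (smoothed) likelihood · Minimum distance · Star-shaped distribution

## 1 Introduction

Much of the appeal of maximum likelihood, as advocated by Fisher (1925), is that it is a single recipe. One function of the density and the data is maximized over the model, whatever the model may be, and the result is supposed to be efficient. The recipe can fail (Le Cam 1990), a well known instance being the class of star-shaped distributions (Barlow et al. 1972). Jongbloed (2009) maximizes one and the same function, a product of spacings, over the convex, the star-shaped and the arbitrary distribution functions, and finds inconsistency in the middle class only. He restores consistency by smoothing the likelihood further, and expects that remedy to work in other models too.

This raises the question of how far such repairs can go. Is there *any* function, fixed before the model is chosen, whose maximizer does what the maximum likelihood estimator was supposed to do?

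The standard condition for discussing efficiency is differentiability in quadratic mean. Under this condition the information bound holds, and in compact identifiable models it is attained by Bayes estimators (van der Vaart 1998, Chapters 8 and 10). Efficiency theorems for maximizers ask for more. This is so for the likelihood (Le Cam 1970; van der Vaart 1998, Theorem 5.39), for spacings (Cheng and Amin 1983; Ghosh and Jammalamadaka 2001) and for the Hellinger distance (Beran 1977). Negative results, such as those in Le Cam (1990) and Birgé and Massart (1993), concern particular criteria. They leave open that a better criterion would need no extra conditions.

We show that no upper semicontinuous criterion achieves this, and we determine what is possible instead. Suppose only that the maximizers are regular and asymptotically linear, with whatever variance, in all differentiable one-parameter models in the sense of Sect. 2. Then for every density $f$ outside a meager set there is a symmetric, positive definite, square integrable kernel $k_f$ such that the influence function in each linear family $f+\theta v$ is, up to centering,

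$$x\mapsto\frac{\int k_f(x,y)v(y)\,dy}{\iint k_f(y,z)v(y)v(z)\,dy\,dz}. \tag{1}$$

This is the influence function of a minimum distance estimator of Cramér–von Mises type. Efficiency would require the kernel to act as the identity on scores, which a square integrable kernel cannot do. We assume no additivity, concavity or differentiability of the criterion, and no relation between the criteria used at different sample sizes.

In Sect. 2 we give the definitions and show that every such kernel does occur. In Sect. 3 we show that successive maximization along lines cannot lead back to an inferior point of the first line. In Sect. 4 we derive (1) from this property and draw the conclusions for efficiency. There we also show that efficiency in all linear families excludes $\sqrt n$-consistency in all compact classes. In Sect. 5 we discuss the scope of the results.

## 2 Estimation by a single criterion

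Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$, and $L^2_0$ for the subspace of functions with integral zero. Let $E=C^\infty[0,1]\cap L_0^2$, with the topology of uniform convergence of all derivatives. This separable Fréchet space has a translation invariant metric $d$ with convex balls.

Throughout, $\mathcal D$ is an arbitrary nonempty open subset of $1+E$ consisting of strictly positive densities. One may take the densities with $f>0$ and $f'>0$. Their distribution functions $F$ are convex on $[0,1]$, and hence star-shaped: $F(x)/x$ is nondecreasing there.

A *criterion* is a sequence of Borel functions

$$L_n:\mathcal D\times[0,1]^n\to[-\infty,\infty]$$

such that $L_n(\cdot\,;x)$ is upper semicontinuous for every $x$. Semicontinuity ensures that maximizers over compact sets exist. The log likelihood is a criterion. So is the smoothed log likelihood $\sum_i n_i\log(F(z_i)-F(z_{i-1}))$ of Jongbloed (2009), where $n_i$ counts the observations in $(z_{i-1},z_i]$, for any measurable choice of grid. We write $L_n(g)$ for $L_n(g;X_1,\dots,X_n)$, and $P_f$ for probabilities when the $X_i$ are i.i.d. with density $f$.

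A *model* is a continuous one-to-one map $\theta\mapsto f_\theta$ from an interval $[-a,a]$ into $\mathcal D$ that is differentiable in $L^2$ at every $\theta$, with derivative $\dot f_\theta\in E\setminus\{0\}$. The densities are bounded away from zero and continuous in $\theta$ for the supremum norm. Hence a model is differentiable in quadratic mean at every $\theta$, with information $\int\dot f_\theta^2/f_\theta\in(0,\infty)$. A *linear family* is a model of the form $f+\theta v$.

For $\psi\in L_0^2$ put

$$\mathbb G_n^f\psi=\frac1{\sqrt n}\sum_{i=1}^n\big(\psi(X_i)-\langle\psi,f\rangle\big).$$

Under $P_f$ its variance lies between $\|\psi\|^2\min f$ and $\|\psi\|^2\max f$. Let $\hat\Theta_n$ be the set of maximizers of $\theta\mapsto L_n(f_\theta)$. We call the criterion *regular* in the model if there is a $\psi\in L^2_0$, the influence function, such that under $P_{f_0}$

$$\sup_{\theta\in\hat\Theta_n}\big|\sqrt n\,\theta-\mathbb G_n^{f_0}\psi\big|\to^P0,\qquad\langle\psi,\dot f_0\rangle=1. \tag{2}$$

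This is the usual notion of a regular asymptotically linear estimator at $\theta=0$. All maximizers have to be included, since otherwise every estimator would be a maximizer of $L_n\equiv0$.

The *efficiency* is $(\mathrm{Var}_{f_0}\psi\cdot\int\dot f_0^2/f_0)^{-1}\le1$. The criterion is *efficient* in the model if it is regular with efficiency one. By the Bernstein–von Mises theorem, the posterior median for the uniform prior has the expansion (2) with efficiency one in every model (van der Vaart 1998, Theorem 10.1 and Lemma 10.6).

A criterion is *universally regular* if it is regular in every model. Examples are provided by minimum distance estimation in a Hilbert norm (Pollard 1980; Millar 1984; Briol et al. 2019). Call a symmetric $k\in L^2([0,1]^2)$ a *positive kernel* if its integral operator $K$ satisfies $K1=0$ and $\langle Kv,v\rangle>0$ for all $v\in E\setminus\{0\}$. The next theorem follows by the standard argument for such estimators. Our main result, Theorem 2, is its converse.

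**Theorem 1** *For every positive kernel, the criterion*

$$L_n(g)=\frac2n\sum_{i=1}^n(Kg)(X_i)-\langle Kg,g\rangle$$

*is universally regular. In a model with $\dot f_0=v$ its influence function is $Kv/\langle Kv,v\rangle$.*

*Proof* Take a Borel version of $k$ with $k(x,\cdot)\in L^2$ for all $x$. Put $\xi_n=n^{-1/2}\sum_i(k(X_i,\cdot)-Kf_0)$, so that $\mathbb E\|\xi_n\|^2$ is bounded. Write $f_\theta=f_0+\theta v_\theta$ with $v_0=v$. Then $\theta\mapsto v_\theta\in E\setminus\{0\}$ is $L^2$-continuous, so $\langle Kv_\theta,v_\theta\rangle$ is bounded away from zero. With $t=\sqrt n\,\theta$,

$$n\big(L_n(f_\theta)-L_n(f_0)\big)=2t\langle\xi_n,v_\theta\rangle-t^2\langle Kv_\theta,v_\theta\rangle .$$

Hence all maximizers have $t=O_P(1)$. Uniformly for bounded $t$, the right side equals $2t\,\mathbb G_n^{f_0}Kv-t^2\langle Kv,v\rangle+o_P(1)$. This gives (2). □

## 3 Local structure of a universally regular criterion

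In this section the criterion is universally regular. Let $\psi_{f,v}$ be its influence function in the linear family $f+\theta v$, $|\theta|\le a$. It does not depend on $a$, since the maximizers tend to zero. Also $\psi_{f,cv}=\psi_{f,v}/c$ for $c\ne0$. We write $\psi_v$ when $f$ is understood.

We use repeatedly that the criterion does not depend on the model: if two models agree on a set of parameter values containing all maximizers of both, then their maximizers coincide.

**Lemma 1** *Let $f\in\mathcal D$.*

*(i) Suppose that a model has $f_0=f$ and $f_\theta=f+\theta v$ for $b_j\le|\theta|\le a_j$, where $a_j\to0$ and $a_j/b_j\to\infty$. Then its influence function is $\psi_v$.*

*(ii) The map $v\mapsto\psi_v$ is continuous on $E\setminus\{0\}$, with the $L^2$ norm on both sides.*

*Proof* (i) Let $\psi$ be the influence function of the model and take $n_j=\lceil1/(a_jb_j)\rceil$. Both $\psi$ and $\psi_v$ are nonzero. So at sample size $n_j$, with probability tending to one, all maximizers in the model and in the linear family satisfy $b_j\le|\theta|\le a_j$. They then coincide. Thus $\mathbb G^f_{n_j}(\psi-\psi_v)\to^P0$, and $\psi=\psi_v$.

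(ii) Let $\|w_j-v\|\to0$. After rescaling the $w_j$ by factors tending to one, we may assume that $\langle w_j-v,v\rangle=0$. Suppose that $\|\psi_{w_j}-\psi_v\|$ is bounded away from zero. Then for some $c>0$ and every $j$,

$$P_f\big(|\mathbb G_n^f(\psi_{w_j}-\psi_v)|>c\big)>1/2\quad\text{for all large }n. \tag{3}$$

Starting from a large $j$, choose $a_j,n_j,b_j$ recursively. Take $a_j\le b_{j-1}/j$ so small that $f+\theta v$ and $f+\theta w_j$ are within $d$-distance $1/j$ of $f$ for $|\theta|\le2a_j$. Take $\tau_j<1/j$ so small that the limit law of $\mathbb G_n^f\psi_{w_j}$ gives mass less than $1/j$ to $[-2\tau_j,2\tau_j]$. Take $n_j\ge(j/a_j)^2$ so large that (3) holds and that, with probability at least $1-2/j$, all maximizers in the family $f+\theta w_j$, $|\theta|\le a_j$, satisfy

$$|\sqrt{n_j}\,\theta-\mathbb G^f_{n_j}\psi_{w_j}|<\tau_j,\qquad|\theta|\ge b_j:=\tau_j/\sqrt{n_j}.$$

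Let $\chi_j$ be smooth with values in $[0,1]$, equal to one for $b_j\le|\theta|\le a_j$ and to zero outside $b_j/2\le|\theta|\le2a_j$. Put

$$f_\theta=f+\theta v+\theta\sum_j\chi_j(\theta)(w_j-v).$$

This is a model with $\dot f_0=v$. It is one-to-one with nonzero derivative because $\langle f_\theta-f,v\rangle=\theta\|v\|^2$. Between the supports of the $\chi_j$ it equals $f+\theta v$, so by (i) its influence function is $\psi_v$.

At sample size $n_j$, its maximizers satisfy $b_j\le|\theta|\le a_j$ with probability tending to one, and so agree with those of the family $f+\theta w_j$. Hence $\mathbb G^f_{n_j}(\psi_{w_j}-\psi_v)\to^P0$, contradicting (3). □

We want to compare the values of the criterion on open sets. A model cannot pass through all points of an open set, so we first select a countable collection of segments that represents all others. A *segment* is a compact line segment, possibly a single point.

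**Lemma 2** *For each $n$ there is a countable union of segments $S_n\subset\mathcal D$ such that for every segment $\sigma\subset\mathcal D$ the following holds for almost all $x\in[0,1]^n$. Every neighborhood of every $g\in\sigma$ contains a $g'\in S_n$ with $L_n(g';x)\ge L_n(g;x)$.*

*Proof* The functions $m_\sigma(x)=\max_{g\in\sigma}L_n(g;x)$ are Lebesgue measurable, because projections of Borel sets are. Fix $O$ in a countable base of $\mathcal D$, and let $m$ be the essential supremum of the family $\{m_\sigma:\sigma\subset O\}$. Select countably many segments in $O$ whose $m_\sigma$ have supremum $m$. Add countably many more that realize the essential union of the sets $\{m_\sigma=m\}$. For any $\sigma\subset O$ and almost every $x$, some selected $\sigma'$ then has $m_{\sigma'}(x)\ge m_\sigma(x)$.

Let $S_n$ be the union of the selected segments over all $O$. The assertion follows by considering the subsegments of $\sigma$ with rational end points in an affine parametrization. □

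For open $B,B'\subset\mathcal D$, write $B\prec B'$ if there is a $g'\in S_n\cap B'$ such that $L_n(g)<L_n(g')$ for all $g\in S_n\cap B$. This random relation is irreflexive and transitive. It is preserved when $B$ is made smaller or $B'$ larger. For a segment $\sigma\subset E$ let

$$B_n^f(\sigma,\eta)=\Big\{g\in\mathcal D:\ d(g,f)<\eta,\ \min_{y\in\sigma}\|\sqrt n(g-f)-y\|<\eta\Big\},$$

and define the event

$$R_n^f(v,\psi,\eta,\delta)=\Big\{\mathbb G_n^f\psi\notin[1,2],\ \ B_n^f([1,2]v,\eta)\not\prec B_n^f\big((\mathbb G_n^f\psi)v,\delta\big)\Big\}.$$

The next lemma says that the maximizer on a line beats a whole tube around any other part of the line.

**Lemma 3** *For $f\in\mathcal D$, $v\in E\setminus\{0\}$ and $\epsilon>0$ there is an $\eta>0$ such that for all $\delta>0$*

$$\limsup_{n}P_f\big(R_n^f(v,\psi_v,\eta,\delta)\big)\le\epsilon .$$

*Proof* Let $M_n$ be the maximum of $L_n$ over the linear family $f+\theta v$, $|\theta|\le a$, and put $t_n=\mathbb G_n^f\psi_v$. By (2) and Lemma 2, with probability tending to one, $S_n\cap B_n^f(t_nv,\delta)$ contains a $g'$ with $L_n(g')\ge M_n$. It therefore suffices to find $\eta$ such that

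$$P_f\Big(t_n\notin[1,2],\ L_n(g)\ge M_n\text{ for some }g\in S_n\cap B_n^f([1,2]v,\eta)\Big) \tag{4}$$

has upper limit at most $\epsilon$.

Suppose there is no such $\eta$. Then there are $\eta_j\downarrow0$ and $n_j$, with $n_{j+1}/n_j\to\infty$ and $d(3v/\sqrt{n_j},0)<\eta_j$, for which (4) exceeds $\epsilon$. We construct a model that passes through the offending densities. Fix a large $j$ and omit it from the notation.

The set over which $g$ ranges in (4) is a countable union of segments. Any finite union of segments splits into finitely many disjoint points and short open segments. Applying monotone convergence twice, we find pairwise disjoint segments $\sigma_1,\dots,\sigma_m\subset E$ of $L^2$-length at most $\eta$, with $f+\sigma_i/\sqrt n\subset B_n^f([1,2]v,\eta)$, such that

$$P_f\Big(t_n\notin[1,2],\ L_n(g)\ge M_n\text{ for some }g\in\textstyle\bigcup_i(f+\sigma_i/\sqrt n)\Big)>\epsilon. \tag{5}$$

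Each $\sigma_i$ lies within distance $2\eta$ of a point of $[1,2]v$. So there are disjoint compact intervals $I_i\subset[1,2]$ and affine maps $r_i:\mathbb R\to E$ such that $t\mapsto tv+r_i(t)$ has nonzero derivative and maps $I_i$ onto $\sigma_i$, with $\|r_i\|<3\eta$ on $I_i$. If $\sigma_i$ is a point, so is $I_i$, and $r_i$ is constant.

Put $J=(1-\eta/\|v\|,\,2+\eta/\|v\|)$. Take smooth functions $\chi_i$ with values in $[0,1]$, equal to one near $I_i$, with disjoint supports in $J$. Take a smooth $\rho\ge0$ that is positive exactly on $J\setminus\bigcup_iI_i$. Take $e,e'\in E$ linearly independent modulo the span $V$ of $v$ and the $\sigma_i$. Define

$$\gamma(t)=tv+\sum_i\chi_i(t)r_i(t)+\rho(t)(e+te').$$

If the supports of the $\chi_i$ are close enough to the $I_i$, and $e,e'$ are small enough, then for $t\in J$

$$\|\gamma(t)-tv\|\le4\eta,\qquad d(\gamma(t)/\sqrt n,0)\le2\eta. \tag{6}$$

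The second bound uses the convexity of the balls of $d$.

The curve $\gamma$ is one-to-one on $\mathbb R$ and has nonzero derivative. Indeed, where $\rho(t)>0$, the class of $\gamma(t)$ modulo $V$ is nonzero, determines $t$ and has nonzero derivative. Where $\rho(t)=0$, also $\rho'(t)=0$, and $\gamma$ runs with nonzero speed through the disjoint sets $\sigma_1,\dots,\sigma_m$ and $\{tv:t\notin J\}$.

Now restore the index $j$, using only large $j$. Put

$$f_\theta=f+\gamma_j(\sqrt{n_j}\,\theta)/\sqrt{n_j}\quad\text{if }\sqrt{n_j}\,\theta\in J_j,$$

and $f_\theta=f+\theta v$ for all other $\theta\in[-a,a]$. The pieces for different $j$ are disjoint, as their $L^2$-distances to $f$ are of different orders. By (6), the curve is continuous at zero and has $L^2$-derivative $v$ there. So it is a model, and by Lemma 1(i) its influence function is $\psi_v$.

Consider sample size $n=n_j$, and recall that $t_n$ has a nondegenerate normal limit. On $\{t_n\notin[1,2]\}$, apart from an event of vanishing probability, all maximizers in this model therefore lie on its unmodified part. Then the maximum is at most $M_n$, and it is not attained on any $f+\sigma_i/\sqrt n$. This contradicts (5). □

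So far all lines pass through the true density. We also need lines that miss it by a distance of order $n^{-1/2}$. These are obtained by a category argument, in the spirit of the measure theoretic argument of Bahadur (1964) on superefficiency.

**Lemma 4** *There is a meager set $\mathcal M\subset\mathcal D$ such that the following holds for $f\in\mathcal D\setminus\mathcal M$. Let $h\in E$, $v\in E\setminus\{0\}$ and $t_n=\mathbb G_n^f\psi_{f,v}-\langle\psi_{f,v},h\rangle$. Then*

$$\lim_{\eta\downarrow0}\,\sup_{\delta>0}\,\limsup_nP_f\Big(t_n\notin[1,2],\ B_n^f(h+[1,2]v,\eta)\not\prec B_n^f(h+t_nv,\delta)\Big)=0. \tag{7}$$

*Proof* Consider the sets

$$C=\big\{g\in\mathcal D:\ P_g\big(R_n^g(v',\psi',\eta,\delta)\big)\le\epsilon\text{ for all }n\ge m\big\},$$

where $v'$ and $\psi'$ run through countable dense subsets of $E$ and $L_0^2$, the numbers $\eta,\delta,\epsilon$ are rational, and $m\in\mathbb N$. Let $\mathcal M$ be the union of the boundaries of their closures. It is meager. If $f\notin\mathcal M$ belongs to such a set $C$, then $C$ is dense in a neighborhood of $f$.

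Fix $f\notin\mathcal M$, $h$ and $v$, and write $\psi=\psi_{f,v}$. For rational $\epsilon>0$, take a rational $\eta$ from Lemma 3, and let $\delta>0$ be rational. For any sequence $f_n\to f$, the variables $\mathbb G_n^{f_n}\psi$ and $\mathbb G_n^{f_n}\psi'$ have under $P_{f_n}$ the same joint normal limit as for $f_n=f$. So we can choose $v',\psi'$ in the dense sets with $\|v-v'\|<\eta/8$ such that, outside an event of limiting probability less than $\epsilon$,

- $\mathbb G_n^{f_n}\psi$ and $\mathbb G_n^{f_n}\psi'$ lie both inside or both outside $[1,2]$, and
- $\|(\mathbb G_n^{f_n}\psi)v-(\mathbb G_n^{f_n}\psi')v'\|<\delta$.

Outside that event, monotonicity of $\prec$ gives

$$R_n^{f_n}(v,\psi,\eta/4,4\delta)\subset R_n^{f_n}(v',\psi',\eta/2,2\delta)\subset R_n^{f_n}(v,\psi,\eta,\delta).$$

The second inclusion, with $f_n=f$, shows that $f$ belongs to the set $C$ with parameters $v',\psi',\eta/2,2\delta,3\epsilon$ and some $m$. Hence there are $f_n\in C$ with $\sqrt n(f_n-f)\to h$ in $E$. For these, the first inclusion gives

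$$\limsup_nP_{f_n}\big(R_n^{f_n}(v,\psi,\eta/4,4\delta)\big)\le4\epsilon .$$

Now $\mathbb G_n^{f_n}\psi=t_n+o(1)$. So, up to an event of vanishing probability, the event in the last display contains the event in (7) with radii $\eta/8$ and $8\delta$. Finally, for any event $\Omega_n$ the Cauchy–Schwarz inequality gives

$$P_f(\Omega_n)^2\le\Big(\int f^2/f_n\Big)^nP_{f_n}(\Omega_n),$$

and the first factor tends to $\exp\int h^2/f$. As $\epsilon$ is arbitrary and $\eta$ does not depend on $\delta$, (7) follows. □

From now on fix $f\notin\mathcal M$. Let $(Z(\psi):\psi\in L_0^2)$ be the centered Gaussian process with covariance $\mathrm{Cov}_f$. Define

$$s_w(h)=Z(\psi_w)-\langle\psi_w,h\rangle,\qquad T_wh=h+s_w(h)w .$$

Thus $T_wh$ is the limiting position of the maximizer on the line $h+\mathbb Rw$. It depends only on that line, because $\langle\psi_w,w\rangle=1$. Call a sequence of directions $w_0,\dots,w_m$ *transversal* if $\langle\psi_{w_{i-1}},w_i\rangle\ne0$ for $1\le i\le m$.

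**Lemma 5** (No return) *Let $v\in E\setminus\{0\}$ and $p_0=T_v0$, and let $W\subset E\setminus\{0\}$ be countable. Almost surely, no point of $\mathbb Rv$ other than $p_0$ lies in the $L^2$-closure of*

$$\big\{T_{w_m}\cdots T_{w_1}p_0:\ m\ge1,\ w_i\in W,\ (v,w_1,\dots,w_m)\text{ transversal}\big\}.$$

*Proof* We first pass to a limiting order relation. A *tube* is a pair $U=(\sigma,\eta)$, where $\eta>0$ is rational and the segment $\sigma$ has end points in a fixed countable dense subset of $E$. We also write $U$ for the open $\eta$-neighborhood of $\sigma$ in $(E,\|\cdot\|)$.

There are countably many tubes. So along a subsequence, the indicators of the events $B_n^f(U)\prec B_n^f(U')$ converge in law, jointly with $\mathbb G_n^f\psi$ for $\psi$ in a countable dense set. The limit consists of $Z$ and a random irreflexive transitive relation $\prec$ on the tubes. By $L^2$-approximation, the joint convergence extends to any given $\psi$. Put

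$$Q(U)=\{q\in E:\ U\prec U'\text{ for every tube }U'\ni q\}.$$

By irreflexivity, $Q(U)\cap U=\emptyset$.

Call the line $h+\mathbb Rw$ *good* if each of its points other than $T_wh$ lies in a tube $U$ with $T_wh\in Q(U)$. By compactness, this can be expressed through finite covers of rational subintervals, so the property is jointly measurable in $h$ and the outcome. Transitivity gives

$$q\in Q(U)\text{ and }q+\mathbb Rw\text{ good}\quad\Longrightarrow\quad T_wq\in Q(U). \tag{8}$$

We claim that any fixed line is almost surely good. Let $\sigma$ be a nondegenerate segment on it, and write $\sigma=h+[1,2]w$ by a suitable choice of $h$ and $w$. Given $\epsilon$, choose $\eta$ such that the supremum in (7), with $w$ for $v$, is at most $\epsilon$. Choose a tube $U\supset\sigma$ with $B_n^f(U)\subset B_n^f(\sigma,\eta)$. For finitely many tubes $U_i=(\sigma_i,\eta_i)$ and $\delta>0$, consider the event

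$$T_wh\notin\sigma,\quad\text{and for some }i:\ \ \mathrm{dist}(T_wh,\sigma_i)<\eta_i-\delta\ \text{ and }\ U\not\prec U_i .$$

It is an open condition on $Z(\psi_w)$ and the indicators. Its counterpart at sample size $n$ implies the event in (7). By the portmanteau theorem its probability is at most $\epsilon$. Let $\delta\downarrow0$ and let the $U_i$ exhaust the tubes. Then, with probability at least $1-\epsilon$, either $T_wh\in\sigma$ or $T_wh\in Q(U)$. Letting $\epsilon\downarrow0$ and $\sigma$ run through the rational subsegments of the line proves the claim.

The lines met in a chain of maximizations are random, so we randomize the starting point. Let $(e_j)$ be an algebraic basis of the span of $W\cup\{v\}$. Let $h=\sum_jc_j\xi_je_j$, where the $\xi_j$ are independent and uniform on $[-1,1]$, independent of $(Z,\prec)$, and the $c_j>0$ are so small that the series converges in $E$.

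Fix a transversal sequence $w_0=v,w_1,\dots,w_m$, and a space $V=\mathrm{span}(e_1,\dots,e_N)$ containing it. Write $h=h'+y$ with $y=\sum_{j\le N}c_j\xi_je_j$, and condition on $h'$. By the claim and Fubini's theorem, almost surely the lines in $h'+V$ with direction $w_i$ that are not good form a null set in $V/\mathbb Rw_i$. The affine map

$$V\to V/\mathbb Rw_i,\qquad y\mapsto T_{w_{i-1}}\cdots T_{w_0}(h'+y)-h',$$

is onto, by induction on $i$. Indeed, $T_{w_{i-1}}$ sends the lines with direction $w_{i-1}$ onto a hyperplane of $h'+V$ parallel to $V\cap\psi_{w_{i-1}}^\perp$, and $w_i$ is transversal to that hyperplane. Since $y$ has a density, all lines in the chain are almost surely good.

There are countably many sequences. So there is a nonrandom $h$ for which, almost surely, the line $h+\mathbb Rv$ and all lines in all these chains are good. Let $p\ne T_vh$ be a point of $h+\mathbb Rv$. There is a tube $U\ni p$ with $T_vh\in Q(U)$. By (8), all chains from $T_vh$ stay in $Q(U)$, and so avoid the neighborhood $U$ of $p$.

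This proves the assertion for the line $h+\mathbb Rv$, and the assertion involves $Z$ only. Translating by $-h$ amounts to replacing $Z$ by $Z-\langle\cdot,h\rangle$. Since $\langle\psi,h\rangle=\mathrm{Cov}_f(\psi,h/f)$, these two processes have equivalent laws by the Cameron–Martin theorem. □

## 4 Characterization and inefficiency

We keep the setting of Sect. 3. From here on the criterion enters only through Lemmas 1(ii) and 5. We use a standard consequence of the Gaussian Poincaré inequality: for centered jointly Gaussian variables $Y_i$,

$$\mathrm{Var}\big(\max_i|Y_i|\big)\le\max_i\mathrm{Var}\,Y_i. \tag{9}$$

**Lemma 6** *(i) For $v\in E\setminus\{0\}$ and $\epsilon>0$ there is an $\eta>0$ such that, for every countable $W\subset E\setminus\{0\}$,*

$$\mathbb E\sup_{w\in W,\ \|w-v\|<\eta}|Z(\psi_w)-Z(\psi_v)|\le\epsilon .$$

*(ii) Let $V\subset E$ be a two-dimensional subspace and $v\in V\setminus\{0\}$. The process $Z(\psi_w)$ has a continuous version on $V\setminus\{0\}$. For this version, almost surely, no point $T_{w_m}\cdots T_{w_1}p_0$ with $w_i\in V\setminus\{0\}$ lies in $\mathbb Rv\setminus\{p_0\}$.*

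*Proof* (i) By Lemma 1(ii) it suffices to treat one $L^2$-dense set $W$. Put

$$Y_w=s_w(p_0)=Z(\psi_w)-\langle\psi_w,v\rangle Z(\psi_v).$$

As $w\to v$ we have $\langle\psi_w,v\rangle\to1$ and $\mathrm{Var}\,Y_w\to0$. So it is enough to show that $\mathbb E\sup|Y_w|$, taken over $w\in W$ with $\|w-v\|<\eta$, tends to zero with $\eta$.

Suppose that it exceeds $2c>0$ for every $\eta$. Let $\tau_\eta^2$ be the supremum of the variances, so that $\tau_\eta\to0$. Adding one index to a finite set increases $\mathbb E\max|Y_w|$ by at most $\tau_\eta$. Hence some finite set has $\mathbb E\max|Y_w|\in[2c,2c+\tau_\eta]$. By (9), the probability that $|Y_w|\in[c,3c]$ for some $w\in W$ with $\|w-v\|<\eta$ tends to one as $\eta\downarrow0$.

These events decrease as $\eta\downarrow0$, so each has probability one. Almost surely, then, there are $w_j\to v$ in $W$ with $Y_{w_j}\to y\ne0$. The pairs $(v,w_j)$ are eventually transversal, and $T_{w_j}p_0\to p_0+yv$. This contradicts Lemma 5.

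(ii) The passage from continuity at each point to sample continuity goes back to Itô and Nisio (1968), and is short here. Let $W$ be countable and dense in the unit circle of $V$. Expand $Z$ in an orthonormal basis for $\mathrm{Cov}_f$, and let $Z^{(m)}$ be the remainder after $m$ terms. It is a conditional expectation of $Z$. So on a ball as in (i), Jensen's inequality gives

$$\mathbb E\sup_w|Z^{(m)}(\psi_w)|\le\epsilon+\mathbb E|Z^{(m)}(\psi_v)|=\epsilon+o(1).$$

The variances of $Z^{(m)}(\psi_w)$ tend to zero uniformly on the circle, because its image under $w\mapsto\psi_w$ is compact. Covering the circle with finitely many such balls and using (9), we get $\sup_{w\in W}|Z^{(m)}(\psi_w)|\to^P0$. A subsequence of the partial sums therefore converges uniformly, almost surely, to a continuous version. Extend it to $V\setminus\{0\}$ by homogeneity.

Now $T_wh$ is jointly continuous in $(w,h)$. Any directions $w_1,\dots,w_m$ can be approximated, up to scale, by directions in $W$ that form a transversal sequence with $v$. So the last assertion follows from Lemma 5. □

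We can now prove the main result. The use of projective geometry to produce an inner product follows Kakutani and Mackey (1944). The spiral that forces symmetry is familiar from the integrability problem for revealed preferences (Houthakker 1950; Samuelson 1950).

**Theorem 2** *Let the criterion be universally regular. For every $f\in\mathcal D$ outside a meager set there is a positive kernel $k_f\in L^2([0,1]^2)$, with operator $K_f$, such that*

$$\psi_{f,v}=\frac{K_fv}{\langle K_fv,v\rangle}\qquad\text{for all }v\in E\setminus\{0\}.$$

*Proof* Fix $f\notin\mathcal M$. A *plane* is a two-dimensional subspace.

*Step 1: planes are mapped into planes.* Let $V\subset E$ be a plane, with a basis $v,u$ such that $\langle\psi_v,u\rangle=0$. Put $\varphi=\psi_u-\langle\psi_u,v\rangle\psi_v$, so that $\langle\varphi,u\rangle=1$, and let

$$q=T_up_0=p_0+Z(\varphi)u .$$

For $w_c=u+cv$ we have $s_{w_c}(q)=Z(\varphi_c)$, where

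$$\varphi_c=\psi_{w_c}-\langle\psi_{w_c},v\rangle\psi_v-\langle\psi_{w_c},u\rangle\varphi .$$

Thus

$$T_{w_c}q=p_0+\big(Z(\varphi)+Z(\varphi_c)\big)u+cZ(\varphi_c)v .$$

Here $\varphi_0=0$, and $c\mapsto Z(\varphi_c)$ is continuous by Lemma 6(ii).

Suppose that $\varphi_c\ne0$ for some $c$. Since $\langle\varphi_c,u\rangle=0$, the functions $\varphi$ and $\varphi_c$ are linearly independent. So with positive probability $Z(\varphi)>0>Z(\varphi)+Z(\varphi_c)$. On this event there is a $c'$ strictly between $0$ and $c$ with $Z(\varphi_{c'})=-Z(\varphi)$. Then $T_{w_{c'}}q=p_0-c'Z(\varphi)v$, contradicting Lemma 6(ii).

Hence all $\varphi_c$ vanish. It follows that $\{\psi_w:w\in V\setminus\{0\}\}$ spans the plane with basis $\psi_v,\varphi$. Also, almost surely,

$$s_w(q)=0\quad\text{for all }w\in V\setminus\{0\}. \tag{10}$$

*Step 2: independent directions have independent influence functions.* Suppose that $u,v$ are linearly independent while $\psi_u,\psi_v$ are proportional. Choose $x\in E$ outside their span with $\langle\psi_v,x\rangle=0$. Then $\Lambda=\mathrm{span}(\psi_v,\psi_x)$ is a plane. By Step 1, the planes $\mathrm{span}(u,x)$ and $\mathrm{span}(v,x)$ are both mapped into $\Lambda$.

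There is a nonzero $z=\alpha u+\beta v+\gamma x$ orthogonal to $\Lambda$. Since $\langle\psi_z,z\rangle=1$, we have $\psi_z\notin\Lambda$, and so $\alpha\beta\ne0$. By continuity, $\psi_{z+c'x}\notin\Lambda$ for all small $c'$. For any $c$,

$$z+c'x=\big(\alpha u+(\gamma-c)x\big)+\big(\beta v+(c+c')x\big).$$

The influence functions of the two summands must be proportional. Otherwise they would span $\Lambda$, and Step 1 would put $\psi_{z+c'x}$ in $\Lambda$. The first summand does not depend on $c'$. So $c\mapsto\mathbb R\psi_{\beta v+cx}$ is locally constant, hence constant. Comparing $c=0$ with $c\to\infty$ gives $\mathbb R\psi_v=\mathbb R\psi_x$, a contradiction.

*Step 3: linearity.* By Steps 1 and 2, the map $\mathbb Rv\mapsto\mathbb R\psi_v$ is one-to-one and sends each projective line continuously into a projective line. It sends it onto that line, because a continuous injection of a circle into a circle is onto. Hence, for every finite-dimensional $V\subset E$, it is a collineation from the projective space of $V$ onto another projective space.

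The fundamental theorem of projective geometry (Artin 1957, Chapter II) states that a collineation between real projective spaces of finite dimension at least two is induced by a linear isomorphism, unique up to a scalar. We fix the scalar at one vector, which makes these isomorphisms compatible. This gives a linear map $K:E\to L_0^2$ with $\psi_v\in\mathbb RKv$.

Since $\langle\psi_v,v\rangle=1$, we have $\langle Kv,v\rangle\ne0$ and $\psi_v=Kv/\langle Kv,v\rangle$ for $v\neq0$. The sign of $\langle Kv,v\rangle$ is constant on each plane, hence on $E\setminus\{0\}$. We take it to be positive.

*Step 4: symmetry.* Return to the notation of Step 1. Identify $V$ with $\mathbb C$ in such a way that $\langle Kw,w\rangle=|w|^2$. Then for some real $\kappa$,

$$\langle Kw,r\rangle=\mathrm{Re}(r\bar w)+\kappa\,\mathrm{Im}(r\bar w).$$

We must show that $\kappa=0$. By (10), $T_w$ acts on $r=q-h$ as $r\mapsto r-w\langle Kw,r\rangle/|w|^2$. For $w=re^{i\phi}$ this multiplies $r$ by

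$$1-e^{i\phi}(\cos\phi-\kappa\sin\phi)=\tfrac12(1+i\kappa)(1-e^{2i\phi}).$$

These multipliers form the circle with diameter $[0,1+i\kappa]$, which consists of the numbers $\lambda(\delta)=e^{i\delta}(\cos\delta+\kappa\sin\delta)$.

Suppose that $\kappa\ne0$. For any real $\Phi$ and large $m$, the number $\lambda(\Phi/m)^m$ has argument $\Phi$, and its modulus tends to $e^{\kappa\Phi}$. Adding multiples of $2\pi$ to $\Phi$, we obtain products of multipliers with any given argument and arbitrarily large modulus. Moreover, $\lambda(\delta)\lambda(-\delta)=\cos^2\delta-\kappa^2\sin^2\delta$ takes every value in $[0,1]$. So every complex number is a finite product of multipliers.

Since $q\ne p_0$ almost surely, every point of $V$ can then be reached from $p_0$. This contradicts Lemma 6(ii). Thus $K$ is symmetric.

*Step 5: square integrability.* Fix $v$ with $\langle Kv,v\rangle=1$ and let $E_1=\{x\in E:\langle Kv,x\rangle=0\}$. For $x\in E_1$,

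$$\psi_{v+x}=\frac{Kv+Kx}{1+\langle Kx,x\rangle},\qquad\langle\psi_{v+x},v\rangle=\frac1{1+\langle Kx,x\rangle}.$$

By Lemma 1(ii), the second identity gives $\langle Kx,x\rangle\le1$ when $\|x\|$ is small. For such $x$, the first gives $|Z(Kx)|\le2|Z(\psi_{v+x})|+|Z(\psi_v)|$.

Let $e_1,\dots,e_m\in E_1$ be orthonormal. Taking the supremum over a small ball in their span and using Lemma 6(i), we find

$$\mathbb E\Big(\sum_{i\le m}Z(Ke_i)^2\Big)^{1/2}\le C,$$

with $C$ independent of $m$ and of the $e_i$. The case $m=1$ shows that $K$ is bounded on $E_1$. By (9), the second moments are then bounded as well, so $\sum_{i\le m}\|Ke_i\|^2\le C'$.

The projection $x\mapsto x-\langle Kv,x\rangle v$ onto $E_1$ is $L^2$-continuous, and $E$ is dense in $L_0^2$. Hence $K$ extends to a symmetric Hilbert–Schmidt operator on $L_0^2$. With $K1=0$, it is the operator of a positive kernel. □

**Corollary 1** *Let the criterion be universally regular. For every $f\in\mathcal D$ outside a meager set, the infimum over $v$ of its efficiency in the linear family $f+\theta v$ is zero. The directions $v$ in which it is efficient lie in a countable union of finite-dimensional subspaces.*

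*Consequently, a criterion that is regular with efficiency at least $c>0$ in all linear families fails to be regular in some model. In particular, no criterion is efficient in all models.*

*Proof* Write $K=K_f$. The efficiency is at most

$$\frac{\max f}{\min f}\cdot\frac{\langle Kv,v\rangle^2}{\|Kv\|^2\|v\|^2}.$$

Take an orthonormal sequence $u,e_1,e_2,\dots$ in $E$ and put $v=u+te_j$. Since $K$ is compact, $\|Ke_j\|\to0$. As $j\to\infty$, the second factor therefore tends to

$$\frac{\langle Ku,u\rangle^2}{\|Ku\|^2(1+t^2)}\le\frac1{1+t^2},$$

and $t$ is arbitrary.

Efficiency one means that the centered influence function is proportional to the score $v/f$. Then $v$ is an eigenvector, with nonzero eigenvalue, of the compact operator $v\mapsto f\cdot(Kv-\langle Kv,f\rangle)$. This proves the second assertion. The remaining ones follow because $\mathcal D$ is not meager, by Baire's theorem. □

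Corollary 1 applies to the likelihood, and to every upper semicontinuous modification of it that keeps a fixed fraction of its efficiency in linear families.

Full efficiency also has a price in terms of rates. Minimizing the supremum distance to the empirical distribution function gives a $\sqrt n$-consistent estimator of $F$ in every compact class. The following elementary argument shows that an efficient criterion cannot do this. It does not assume universal regularity.

**Theorem 3** *Let a criterion be efficient in every linear family through some $f\in\mathcal D$, with distribution function $F$. Then there are a compact class $\mathcal F\subset\mathcal D$ containing $f$ and a sequence $n_j\to\infty$ such that, under $P_f$ and for any choice of maximizers over $\mathcal F$, their distribution functions satisfy*

$$\sqrt{n_j}\,\|\hat F_{n_j}-F\|_\infty\to^P\infty .$$

*Proof* Let $u_0,u_1,\dots$ be smooth, centered and orthonormal under $f$, and put $v_i=(u_0+u_i)f$ for $i\ge1$. The rescaled maximizers in the families $f+\theta v_i$ converge jointly in law to $(N_0+N_i)/2$, where the $N_i$ are independent standard normal. Choose $m_j$ such that, with probability greater than $1-1/j$, one of the first $m_j$ of these limits lies in $(j,j+1)$. Put

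$$\mathcal F_j=\{f+tv_i/\sqrt{n_j}:\ j\le t\le j+1,\ i\le m_j\}.$$

For $n_j$ large, $\max_{\mathcal F_j}L_{n_j}>L_{n_j}(f)$ with probability greater than $1-2/j$. By upper semicontinuity, $f$ has a neighborhood $O_j$ such that $\max_{\mathcal F_j}L_{n_j}>\sup_{O_j}L_{n_j}$ with probability greater than $1-3/j$.

Make these choices recursively, so that the $O_j$ decrease to $f$, $\mathcal F_{j+1}\subset O_j$, and $j/\sqrt{n_j}$ decreases. Then $\mathcal F=\{f\}\cup\bigcup_j\mathcal F_j$ is compact. At sample size $n_j$, with probability greater than $1-3/j$, every maximizer $g$ lies in $\mathcal F_1\cup\dots\cup\mathcal F_j$. For its distribution function $G$, integration by parts then gives

$$j/\sqrt{n_j}\le\langle u_0,g-f\rangle\le\|G-F\|_\infty\int|u_0'|.\qquad\square$$

## 5 Discussion

Smoothing repairs the inconsistency of the likelihood for star-shaped distributions. Our results show that neither smoothing nor any other model-independent, upper semicontinuous modification gives an estimator that is efficient in all differentiable models. This is so even within the class of smooth increasing densities. Asking only for regular asymptotically linear estimates already forces the influence functions of a kernel distance, and with them an unbounded loss of efficiency. Bayes estimators, and criteria whose penalty or grid is chosen in view of the model, are not subject to this conclusion.

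The proof uses that differentiability is a pointwise condition. The models we construct are infinitely differentiable in $\theta$ except at zero, but their information need not be bounded near zero. So the results do not conflict with efficiency theorems that impose Lipschitz or continuity conditions. They show that some additional condition is unavoidable for every criterion.

Corollary 1 gives failure of (2) at one parameter value, and does not say how large the error is there. The class in Theorem 3 depends on the criterion and need not be convex. In particular, nothing is claimed about the full star-shaped class, for which a $\sqrt n$-consistent estimator is known (Wang 1988). We do not know whether the exceptional set in Theorem 2 can be dispensed with.
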